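# How Many Digits Can Private Federated Learning Reach in Interpolation Regimes? Tight Bounds in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Fukami, Murata and Niwa showed that adaptive clipping improves private federated learning by a polynomial factor when smooth convex losses interpolate and the quantile-mean ratio of the gradients is small. We determine the limit of such improvements in every fixed dimension $d\ge2$. Let $P\ge2$ clients hold $n_{\rm loc}$ records each and communicate for $R$ rounds. All messages are visible to the server and must be $(\varepsilon,\delta)$-differentially private, where $1/n_{\rm loc}\le\varepsilon\le1$ and $\delta$ is below a fixed inverse polynomial of the sample size. If the max-to-mean ratio is bounded everywhere by a sufficiently large constant, then for large $N$ the optimal training loss is

$$\exp\Big(-\Theta\big(R\log(1+N/R)\big)\Big),\qquad N=P\Big(n_{\rm loc}\varepsilon+\frac{n_{\rm loc}^2\varepsilon^2}{\log(1/\delta)}\Big).$$

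The main result is the lower bound, which holds in the plane and for messages of any length. On the same problems, a trusted server attains loss exactly zero with $O(\log(1/\delta)/\varepsilon)$ records.

## 1 Introduction

In cross-silo Federated Learning (FL), clients train a shared model without trusting the server, so their messages must satisfy Differential Privacy (DP). For convex losses, DP-SGD reaches a training loss, or utility, of order $U=\sqrt{d\log(1/\delta)}/(n_{\rm loc}\sqrt P\varepsilon)$.

Fukami et al. (2025) improved this rate under interpolation, where one model has zero loss on every record. They bound the average loss on a $q$-fraction of the records by a sum of powers $U^{10/9},\dots,U^2$. The coefficients involve the ratio between a quantile and the mean of the squared gradient norms.

A bounded ratio is a surprisingly strong condition. If the max-to-mean ratio is at most $\tau$ everywhere, then every imperfect model is rejected by a $1/\tau$ fraction of the records. The set of perfect models is therefore stable, and a trusted server can release it exactly when $\delta>0$. Consequently, no lower bound that also applies to a trusted server can give a positive limit on the utility for large samples.

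We show that a positive limit nevertheless exists in FL, and we find its exponent.

**Main Contributions**

Let $\Phi=R\log(1+N/R)$, with the parameters restricted as in the abstract.

- **Lower bound (Theorem 1).** For $d\ge2$ and $P\ge2$, every protocol has loss at least $e^{-O(\Phi)}$ on some interpolating problem whose ratio is bounded by an absolute constant. This remains true after discarding any fixed fraction below $1/3$ of the records, or below $1/2$ for even $P$.
- **Matching upper bound (Theorem 2).** For fixed $d$ and $q<1$, a protocol reaches loss $O(e^{-\Omega(\Phi)})$ on a $q$-fraction of the records, with no ratio assumption. With a globally bounded ratio, it does so for the full objective.
- **Separation (Proposition 1).** With a globally bounded ratio, $O(\log(1/\delta)/\varepsilon)$ records per client give zero loss if the server is trusted or if $d=1$. So neither $P\ge2$ nor $d\ge2$ can be dropped from the lower bound.

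**Related Works**

Asi et al. (2022) obtained nearly exponential rates under interpolation and quadratic growth, with a lower bound for pure DP. Packing arguments, the usual source of exponential lower bounds, stop working beyond about $\log(1/\delta)/\varepsilon$ records when $\delta>0$. Lowy & Razaviyayn (2023) proved lower bounds for an untrusted server by reduction to the trusted model. They and Salgia et al. (2025) study polynomial rates without interpolation.

For linear constraints and a trusted server, Kaplan et al. (2020) obtained a dependence on the precision through the iterated logarithm only. Ene et al. (2025) gave an efficient method whose cost grows as the square root of the number of digits. Exponential convergence is thus not new in itself. Our upper bound serves to match the exponent without logarithmic losses.

McGregor et al. (2010) separated two-party DP from the trusted model for the additive error of statistics such as the inner product; see also Haitner et al. (2022). Our separation concerns an output that is identical on adjacent datasets. Non-private communication lower bounds for low-dimensional convex feasibility are due to Assadi et al. (2019), who also treat rounds, and Braverman et al. (2019). They do not apply directly, because an approximately private message can carry arbitrarily many stable bits.

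Our proof borrows several ideas. The basic gadget is a clique versus independent set problem (Yannakakis, 1991) with no secure protocol in the sense of Kushilevitz (1992). Lemma 5 is a quantitative form of the stopping arguments of Maji et al. (2009). We also use the arcsine fingerprinting distribution (Tardos, 2008; Bun et al., 2014), record replication (Steinke & Ullman, 2016), Hellinger direct sums (Bar-Yossef et al., 2004; Jayram, 2009) and pointer chasing (Nisan & Wigderson, 1993).

## 2 Notation and Problem Settings

**Notation.** Norms are Euclidean and logarithms are natural. $C$ and $c_0$ denote positive absolute constants that may change between occurrences. $I$ denotes mutual information, and $h^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$.

**Objective Function.** The dataset $D$ has $n=Pn_{\rm loc}$ records. A record $z$ is a loss $\ell_z:\mathbb R^d\to[0,\infty)$. The trimmed objective is

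$$f_q(x)=\min_{D'\subseteq D,\ |D'|\ge qn}\ \frac1{|D'|}\sum_{z\in D'}\ell_z(x).$$

Thus $f=f_1$ is the training loss. Corollary 1 of Fukami et al. (2025) is an upper bound on $f_q$.

**Differential Privacy Constraint.** In each of $R$ rounds, every client sends a message that may depend on its data, its private coins, the server's coins and all earlier messages. The transcript $\Pi$ consists of the server's coins and all messages. It determines the output $x^{\rm out}$. A protocol is *private* if $\Pi$ is $(\varepsilon,\delta)$-DP under replacement of one record. Privacy is information-theoretic, and clients share no secret keys or hidden channels.

Throughout, $1/n_{\rm loc}\le\varepsilon\le1$ and $0\le\delta\le1/e$, with $\log(1/0)=\infty$. We put

$$s=n_{\rm loc}\varepsilon,\qquad N=P\Big(s+\frac{s^2}{\log(1/\delta)}\Big),\qquad \Phi=R\log\Big(1+\frac NR\Big),\qquad q_P=\frac{\lceil P/2\rceil}{P}.$$

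**Assumption 1** (Regularity). *Every $\ell_z$ is convex, $1$-smooth and $1$-Lipschitz.*

**Assumption 2** (Interpolation). *Some $x_*$ with $\|x_*\|\le10$ satisfies $\ell_z(x_*)=0$ for all $z\in D$.*

**Assumption 3** (Global ratio $\tau$). *For every $x\in\mathbb R^d$, $\max_z\|\nabla\ell_z(x)\|^2\le\frac\tau n\sum_z\|\nabla\ell_z(x)\|^2$.*

Fukami et al. need the ratio only along their trajectory. A lower bound under Assumption 3 therefore covers their setting as well.

## 3 Approach and Proposed Construction

### 3.1 Review of Stable Release

Propose-test-release privately outputs the exact value of a function that is constant on a large Hamming ball around the dataset (Dwork & Lei, 2009; Thakurta & Smith, 2013). The following is a direct application of such stability methods.

**Proposition 1** (Exact interpolation). *Let $\delta>0$ and let Assumptions 1–3 hold. Then $f(x^{\rm out})=0$ is achievable with probability at least $0.9$:*

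1. *by an $(\varepsilon,\delta)$-DP trusted server in any dimension, if $n\varepsilon\ge C\tau\log(1/\delta)$;*
2. *by a private one-round protocol for $d=1$, if $n_{\rm loc}\varepsilon\ge C\tau\log(1/\delta)$.*

### 3.2 Our Approach

Some clients will hold convex sets above a line, and the others will hold convex sets below it. All sets touch at one point, which is stable in the pooled data.

To locate each digit of that point, the two sides must find the common element of two small sets. We arrange that this cannot be done without revealing something about the elements that are not common. These decoys do not affect the minimizer, so we can use them to fingerprint the records. The privacy cost then arises in the transcript, although the minimizer itself is safe to release.

### 3.3 Proposed Construction

**Alphabet.** An *element* $c=(u,y,g)$ is a point $(u,y)$ together with the line $\Lambda_c(t)=y+g(t-u)$. Let $G(c,c')=y'-\Lambda_c(u')$. A pair is *convex* if $G(c,c')$ and $G(c',c)$ are both positive, and *concave* if both are negative. The alphabet $\Sigma$ consists of

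$$e_1=(2,2,-2),\quad e_2=(4,0,0),\quad e_3=(-1,1,-2),\quad e_4=(2,-2,2),\quad e_5=(1,-1,-2)$$

and their mirror images $e_i'$ under $(u,y,g)\mapsto(-u,y,-g)$. Direct calculation gives:

| pair | $e_1,e_2$ | $e_2,e_3$ | $e_3,e_4$ | $e_4,e_5$ | $e_4,e_4'$ |
|---|---|---|---|---|---|
| values of $G$ | 2, 2 | 1, 9 | 3, 9 | 3, 1 | 8, 8 |

Mirroring preserves $G$, so the convex pairs form a connected graph on $\Sigma$. The map $(u,y,g)\mapsto(u,-y,-g)$ permutes $\Sigma$ and negates $G$. Hence **the convex graph and the concave graph are both connected**.

**Words.** Let $\rho=10^{-3}$ and

$$\Psi_c(u,y,g)=(u_c+\rho u,\ y_c+\rho g_cu+\rho^2y,\ g_c+\rho g).$$

A word $w\in\Sigma^T$ is identified with the element $(u_w,y_w,g_w)=\Psi_{w_1}\circ\dots\circ\Psi_{w_T}(0)$.

Fix a memory length $k$. A *node at level $t\le T$* is a pair $(t,\sigma)$ with $\sigma\in\Sigma^{\min(t-1,k)}$. At level $t$, the word $w$ visits the node $v_t(w)$ that lists the last $\min(t-1,k)$ letters before $w_t$. The node set $\mathcal V$ has size at most $T10^k$.

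**Records.** An *upper record* $S$ assigns to each node $v$ a set $S_v\subset\Sigma$ that is a singleton or a convex pair. It *accepts* $w$ if $w_t\in S_{v_t(w)}$ for all $t$. With $\lambda=1/800$, let

$$K_S=\{x\in\mathbb R^2:\ x_2\ge\Lambda_w(x_1)+\lambda(x_1-u_w)^2\ \text{ for all accepted }w\}.$$

A *lower record* uses singletons and concave pairs, with the constraints $x_2\le\Lambda_w(x_1)-\lambda(x_1-u_w)^2$.

With $r=\operatorname{dist}(x,K_S)$, the loss is $r^2/2$ for $r\le1$ and $r-1/2$ otherwise. This is the Moreau envelope of the distance function, so it satisfies Assumption 1 and has gradient norm $\min(1,r)$. For $d>2$, the extra coordinates are ignored.

The first $\lceil P/2\rceil$ clients hold upper records and the others hold lower records. We call these groups the two *sides*.

**Distribution.** Let $\kappa=\min\{n_{\rm loc},\lfloor\log(1/\delta)/(2\varepsilon)\rfloor\}$. Split each client's records into $m=\lceil n_{\rm loc}/\kappa\rceil$ *blocks* of at most $\kappa$ identical records. Each node independently receives a type and a letter $c_v$ by one of three equally likely rules.

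1. *Upper pointer.* All lower records hold a fixed concave pair $\{a_0,a_1\}$. A uniform bit $X_v$ sets $c_v=a_{X_v}$, and all upper records hold $\{c_v\}$.
2. *Lower pointer.* The sides are exchanged, and a fixed convex pair is used.
3. *Test.* Choose uniformly an ordered pair $(c,a)$ that is convex or concave, and set $c_v=c$. The *active* side is the upper one for a convex pair and the lower one otherwise. Each active client $p$ independently draws $\theta_{p,v}$ with density $1/(\pi\sqrt{\theta(1-\theta)})$. Each of its blocks independently holds $\{c,a\}$ with probability $\theta_{p,v}$. All remaining blocks hold $\{c\}$.

Let $Z$ list the types, including the pairs $(c,a)$, and let $X$ list the pointer bits. Every record contains $c_v$ at every node. Hence all records accept the word $w^*$ defined by $w^*_t=c_{v_t(w^*)}$.

### 3.4 A Matching Algorithm

A Yao–Yao partition (Lemma 4) divides a density into $2^d$ cones of equal mass with a common apex $x$. A record with $\ell_z(x)>\alpha$ *votes against* the first cone contained in $\{y:\langle\nabla\ell_z(x),y-x\rangle\ge0\}$. We combine these votes by multiplicative weights, as in noisy binary search.

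For $\varphi=1-q>0$, set

$$N_0=\Big\lfloor\max\Big\{s,\frac{s^2}{8\log(1/\delta)}\Big\}\Big\rfloor,\qquad Q=\Big\lfloor\frac{\varphi PN_0}{30}\Big\rfloor,\qquad R'=\min(R,Q),$$

$$J=R'\lfloor\log_2(1+Q/R')\rfloor,\qquad\eta=\frac{\varphi}{60\cdot4^d},\qquad\gamma=20e^{-2\eta^2J/d},\qquad\alpha=\frac{\gamma^2}2,$$

with $J=0$ if $Q=0$.

**Algorithm 1** (Cone voting)

1. If $\gamma>10$, return $0$. Otherwise let $W_1$ be the indicator of the ball of radius $20$ around $0$.
2. For $i=1,\dots,J$:
   - Partition $W_i$, and call the apex $x_i$. Choose a uniform cone $A_i$ and query a uniform client.
   - The client computes the fraction $\phi$ of its records that vote against $A_i$. If it has already answered $N_0$ queries, it is *exhausted* and uses $\phi=0$.
   - It replies $Y_i=2$ with probability $(1+\phi)/3$, and $Y_i=-1$ otherwise.
   - Set $W_{i+1}=W_i\,(1-\eta Y_i\mathbf 1_{A_i})$.
3. Return $x_i$ for a uniform $i\le J$.

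Each round executes $j=J/R'$ steps. To do so, the server asks all $2^j-1$ queries in the binary tree of possible replies, in order of depth, with a fresh random client and cone for each query. It then follows the realized branch. This uses at most $R$ rounds and $Q$ queries.

## 4 Theoretical Analysis

### 4.1 Lower Bound Analysis

In this subsection $P\ge2$. The first proposition shows that a small loss identifies $w^*$.

**Proposition 2** (Geometry). *Every dataset of Section 3.3 satisfies Assumptions 1–3 with an absolute constant $\tau=\tau_0$. If $q>q_P$ and $f_q(x)<(q-q_P)e^{-CT}$, then $w^*$ is the unique word whose point $(u_w,y_w)$ is nearest to $(x_1,x_2)$.*

The second is the central step. Each pointer bit is shared by all records of one side, so a protocol tailored to pointer nodes could release any number of them. The test nodes rule this out.

**Proposition 3** (Information). *If $\delta\le e^{-4}$ and $2n|\mathcal V|\sqrt\delta\le1$, then every private protocol satisfies $I(X;\Pi\mid Z)\le C_1N$, for an absolute constant $C_1$.*

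The third accounts for the rounds.

**Proposition 4** (Rounds). *There are absolute constants $C_2,C_3$ with the following property. For $T=2\lceil C_2\Phi\rceil$ and $k=\lceil C_3\log(1+N)\rceil$, an $R$-round protocol with $I(X;\Pi\mid Z)\le C_1N$ identifies $w^*$ with probability at most $0.1$.*

**Theorem 1** (Lower bound). *There are absolute constants $C,\tau_0$ such that the following holds for $d\ge2$, $P\ge2$, $1/n_{\rm loc}\le\varepsilon\le1$ and $0\le\delta\le n^{-C}$. For every private $R$-round protocol, there is a dataset satisfying Assumptions 1–3 with $\tau=\tau_0$ on which, with probability at least $0.9$,*

$$f_q(x^{\rm out})\ \ge\ (q-q_P)\,e^{-C\Phi}\qquad\text{for all }q\in(q_P,1].$$

*Proof.* Choose $T$ and $k$ as in Proposition 4. Since $1\le\Phi\le N\le n^2$, the number of nodes is bounded by a fixed power of $n$. Proposition 3 therefore applies when $\delta\le n^{-C}$ for a large enough $C$. By Proposition 4, rounding $x^{\rm out}$ to the nearest word fails with probability at least $0.9$. By averaging, this also holds for some fixed dataset. Proposition 2 finishes the proof. ∎

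### 4.2 Utility Analysis

**Theorem 2** (Upper bound). *Let $q<1$, $1/n_{\rm loc}\le\varepsilon\le1$ and $\delta\le1/e$. Algorithm 1 is private on all datasets. Under Assumptions 1 and 2, with probability at least $0.9$,*

$$f_q(x^{\rm out})\le\alpha\le C\exp\Big(-\frac{c_0(1-q)^3}{d\,16^d}\,\Phi\Big).$$

*If Assumption 3 also holds and $q=1-1/(2\tau)$, then $f(x^{\rm out})\le60\sqrt{\tau\alpha}$ with probability at least $0.9$.*

**Corollary 1** (Optimal utility). *Fix $d\ge2$, and let the other parameters be as in Theorem 1. For large $N$, the minimax utility at confidence $0.9$ is $e^{-\Theta(\Phi)}$ in both of the following cases:*

1. *the objective is $f$, under Assumptions 1–3 with fixed $\tau\ge\tau_0$;*
2. *the objective is $f_q$, under Assumptions 1–2 with fixed $q\in(2/3,1)$, or with fixed $q\in(1/2,1)$ for even $P$.*

**Remark 1** (Interpretation). For constant $R$, the optimal utility is $N^{-\Theta(R)}$, however many local steps are taken. For $R\ge N$ it is $e^{-\Theta(N)}$. If moreover $n_{\rm loc}\varepsilon\ge\log(1/\delta)$, this equals $e^{-\Theta(1/U^2)}$. In the settings of Corollary 1, the rate $U^{10/9}$ can thus be improved to this value and no further.

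**Remark 2** (Cost of an untrusted server). In the range of Theorem 1, two clients need

$$n_{\rm loc}=\Omega\Big(\varepsilon^{-1}\min\Big\{\log\tfrac1\alpha,\ \sqrt{\log\tfrac1\alpha\,\log\tfrac1\delta}\Big\}\Big)$$

records to reach a small loss $\alpha$. The trusted sample size in Proposition 1 does not depend on $\alpha$.

## 5 Conclusion

In fixed dimension $d\ge2$, under the conditions of Corollary 1, private FL reaches $\Theta(R\log(1+N/R))$ digits of training loss. With a bounded ratio and $\delta>0$, a trusted server reaches zero loss from finitely many records.

Three limitations remain. The constants in the two bounds differ by a factor exponential in $d$. The constant $\tau_0$ and the exponent in $\delta\le n^{-C}$ are large and not optimized. We also make no claim about the running time of Algorithm 1.

## A Preliminary

Only finitely many local datasets occur in the construction. Each message therefore has a density with respect to the average of its possible conditional laws. Multiplying these densities shows that every transcript prefix has a density

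$$\prod_p a_p(D_p) \tag{1}$$

with respect to a data-independent measure. The factor $a_p$ depends on the prefix and changes only when client $p$ speaks. This product form survives averaging over randomness that is independent across clients.

**Lemma 1.** *Let $b\sim\mathrm{Bernoulli}(\theta)$, and let $\Pi$ have law $\mu_b$ given $b$. Then $I(b;\Pi)\ge\theta(1-\theta)h^2(\mu_0,\mu_1)$. If $\theta=1/2$, then also $I(b;\Pi)\le h^2(\mu_0,\mu_1)$.*

*Proof.* Let $\bar\mu$ be the mixture. Since $\mathrm{KL}\ge h^2$, we have $I\ge\theta h^2(\mu_1,\bar\mu)+(1-\theta)h^2(\mu_0,\bar\mu)$. Cauchy–Schwarz and the triangle inequality give the first claim. For the second, $\mathrm{KL}\le\chi^2$ gives $I\le\int\frac{(\mu_0-\mu_1)^2}{2(\mu_0+\mu_1)}\le h^2(\mu_0,\mu_1)$. ∎

**Lemma 2** (Jayram, 2009). *Let $\Pi_b$ be the transcript law of a protocol of the form (1) on inputs $b=(b_1,\dots,b_P)$. Let $b^{(p)}$ be $b$ with $b_p$ replaced by $b'_p$. Then $h^2(\Pi_b,\Pi_{b'})\le C\sum_ph^2(\Pi_b,\Pi_{b^{(p)}})$, where $C$ does not depend on $P$.*

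**Lemma 3.** *Let $b$ take finitely many values. If the conditional laws $\Pi_b$ are pairwise $(\varepsilon',\delta')$-indistinguishable, then $I(b;\Pi)\le\varepsilon'+\log2+2\delta'H(b)$, where $H$ is entropy.*

*Proof.* Let $\bar\Pi$ be the mixture and $E_b=\{d\Pi_b/d\bar\Pi>2e^{\varepsilon'}\}$. Then
$$\Pi_b(E_b)\le e^{\varepsilon'}\bar\Pi(E_b)+\delta'\le\tfrac12\Pi_b(E_b)+\delta',$$
so $\Pi_b(E_b)\le2\delta'$. On $E_b$, use $d\Pi_b/d\bar\Pi\le1/\Pr(b)$. Averaging the log-density gives the claim. ∎

**Lemma 4** (Yao & Yao, 1985; Lehec, 2009, Theorem 3 and Propositions 4–5). *A finite measure on $\mathbb R^d$ that vanishes on hyperplanes admits a partition, up to boundaries, into $2^d$ closed cones of equal mass with a common apex. Every closed halfspace containing the apex contains one of the cones. The apex lies in every convex set of full measure.*

## B Lower Bound Analysis

### B.1 Proof of Proposition 2

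On the cube $[-5,5]^3$, the three coordinates of $\Psi_c$ differ from those of $c$ by at most $5\rho$, $11\rho$ and $5\rho$. So $\Psi_c$ maps the cube into itself. For $\xi,\xi'$ in the cube,

$$G(\Psi_c\xi,\Psi_c\xi')=\rho^2G(\xi,\xi'),\qquad|G(\Psi_c\xi,\Psi_{c'}\xi')-G(c,c')|\le92\rho<\tfrac12 .$$

**Shape of the sets.** Let $x_*=(u_{w^*},y_{w^*})$, $\Delta_1=x_1-u_{w^*}$ and $\Delta_2=x_2-\Lambda_{w^*}(x_1)$. Suppose that an upper record $S$ accepts $w\ne w^*$, and that the longest common prefix of these words has length $t$. Their next letters lie in the same set $S_v$, so they form a convex pair. Since $G$ is integer-valued on $\Sigma$,

$$G(w,w^*)\ge\rho^{2t}/2,\qquad|u_w-u_{w^*}|\le10\rho^t,\qquad|g_w-g_{w^*}|\le10\rho^t .$$

Therefore

$$\Lambda_w(x_1)+\lambda(x_1-u_w)^2-\Lambda_{w^*}(x_1)\le-\tfrac12\rho^{2t}+10\rho^t|\Delta_1|+2\lambda\Delta_1^2+200\lambda\rho^{2t}\le101\Delta_1^2 .$$

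Because $S$ also accepts $w^*$,

$$\{\Delta_2\ge101\Delta_1^2\}\subseteq K_S\subseteq\{\Delta_2\ge\lambda\Delta_1^2\}.\tag{2}$$

For lower records, (2) holds with $-\Delta_2$ in place of $\Delta_2$. Thus every set contains $x_*$, and $\|x_*\|\le10$.

**Ratio.** Let $\omega=\min(1,|\Delta_2|+\Delta_1^2)$. Moving vertically and using (2) shows that every gradient norm is at most $101\omega$.

Suppose that $\Delta_2\le0$ and that an upper set contains a point $x'$ at distance $r\le1$ from $x$. Since $|g_{w^*}|\le5$, we have $|\Delta_2|+\lambda\Delta_1'^2\le\Delta_2'-\Delta_2\le6r$. Also $\Delta_1^2\le2\Delta_1'^2+2r^2$. Hence $\omega\le10^4r$, and every upper record has gradient norm at least $10^{-4}\omega$. If $\Delta_2\ge0$, the same holds for every lower record.

Each side has at least $n/3$ records, so Assumption 3 holds with $\tau_0=3(101\cdot10^4)^2$.

**Decoding.** In any set of at least $qn$ records, each side makes up a fraction at least $q-q_P$. So $f_q(x)\ge(q-q_P)(10^{-4}\omega)^2/2$. If $\omega<1$, then $\|x-x_*\|\le6|\Delta_1|+|\Delta_2|\le7\sqrt\omega$.

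The ten points of $\Sigma$ are distinct lattice points. Words with different first letters therefore have points at distance at least $1/2$. On points, $\Psi_c$ is affine, with a linear part of determinant $\rho^3$ and norm at most $1$. It thus multiplies distances by at least $\rho^3$. So distinct words have points at distance at least $\rho^{3T}$, and $\omega<\rho^{6T}/196$ suffices for decoding. ∎

### B.2 Proof of Proposition 3

We first show that a protocol can reveal anything about a node only by revealing decoys.

**Lemma 5.** *Consider a two-party protocol with transcript laws $\Pi_{S,S'}$. The input $S$ is a singleton or a convex pair, and $S'$ is a singleton or a concave pair. Let*

$$\Gamma=\sum_{(c,a)\text{ convex}}h^2(\Pi_{\{c,a\},\{c\}},\Pi_{\{c\},\{c\}})+\sum_{(c,a)\text{ concave}}h^2(\Pi_{\{c\},\{c,a\}},\Pi_{\{c\},\{c\}}).$$

*Then any two of the laws $\Pi_{S,S'}$ have squared Hellinger distance at most $C\Gamma$, regardless of the number of rounds.*

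*Proof.* Order the messages so that one party speaks at a time. A prefix has density $A(S)B(S')$. Call $A$ *balanced* if $\max A\le2\min A$, and likewise for $B$. Both factors start balanced. Stop when one first becomes unbalanced, or at the end of the protocol.

Let $\zeta$ be the integrand of $\Gamma$ for the stopped transcript. Data processing gives $\int\zeta\le\Gamma$. The edges from $\{c\}$ to $\{c,a\}$ connect each party's input set, because both graphs on $\Sigma$ are connected. Writing $\operatorname{osc}=\max-\min$ and applying Cauchy–Schwarz along a path, we get

$$(\operatorname{osc}\sqrt A)^2\min B+(\operatorname{osc}\sqrt B)^2\min A\le C\zeta.\tag{3}$$

If we stop because $A$ is unbalanced, then $B$ is still balanced and $(\operatorname{osc}\sqrt A)^2\ge(1-2^{-1/2})^2\max A$. So (3) gives $\max A\max B\le C\zeta$. The other case is symmetric. Thus, on every input, a factor becomes unbalanced with probability at most $C\Gamma$. Such transcripts contribute at most $2C\Gamma$ to any squared Hellinger distance.

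On the remaining transcripts, the square-root densities of any two inputs have squared difference at most

$$2(\operatorname{osc}\sqrt A)^2\max B+2(\operatorname{osc}\sqrt B)^2\max A\le C\zeta .$$

Integrating proves the lemma. ∎

Fix a node $v$ and condition on the *background* $(Z_{-v},X_{-v})$. The remaining contents of the other nodes are independent across clients, so we absorb them into the private coins. This gives a protocol of the form (1) whose inputs are the sets at $v$. Giving all blocks of each side the same set yields a two-party protocol. Let $\Gamma_v$ be its quantity from Lemma 5.

The pointer bits are independent given $Z$, and the background is independent of the type of $v$. Lemmas 1 and 5 therefore give

$$I(X;\Pi\mid Z)\le\sum_vI(X_v;\Pi\mid Z,X_{-v})\le C\sum_v\mathbb E\,\Gamma_v,\tag{4}$$

where $X_v=0$ at test nodes.

**One test.** Fix also a test $(c,a)$ at $v$. Let $b_{p,i}$ indicate that block $i$ of the active client $p$ holds $\{c,a\}$, and let $\Pi_b$ be the resulting transcript law. The corresponding term of $\Gamma_v$ is $h^2(\Pi_{\mathbf0},\Pi_{\mathbf1})$.

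Generate $b_{p,i}=\mathbf1\{\xi_{p,i}\le\theta_{p,v}\}$ with independent uniform $\xi_{p,i}\in[0,1]$. Keep the bits of the other clients fixed, and switch the bits of client $p$ from $0$ to $1$ in increasing order of $\xi_{p,i}$. This path passes through $b$. Let $h_{p,j}$ be the Hellinger length of its $j$-th step. Lemma 2, applied from $b$ to $\mathbf0$ and from $b$ to $\mathbf1$, and the triangle inequality give

$$h^2(\Pi_{\mathbf0},\Pi_{\mathbf1})\le C\sum_p\mathbb E\Big(\sum_{j=1}^mh_{p,j}\Big)^2.\tag{5}$$

Define

$$\beta_j(\theta)=m\binom{m-1}{j-1}\theta^{j-1}(1-\theta)^{m-j},\qquad\chi_j=\frac1\pi\int_0^1\beta_j(\theta)\sqrt{\theta(1-\theta)}\,d\theta .$$

Each $\beta_j$ is a probability density, and $\sum_j\beta_j=m$. Jensen's inequality gives

$$\sum_j\chi_j^{-1}\le\pi m\int_0^1\frac{d\theta}{\sqrt{\theta(1-\theta)}}=\pi^2m .$$

The $j$-th step of the path is a uniform edge of the cube $\{0,1\}^m$ between weights $j-1$ and $j$. Apply Lemma 1 to each bit and group the terms by the weight of the client's other bits. This gives

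$$\sum_iI(b_{p,i};\Pi\mid\theta_{\cdot,v},b_{-(p,i)})\ \ge\ \sum_j\chi_j\,\mathbb E\,h_{p,j}^2 .$$

Applying Cauchy–Schwarz with weights $\chi_j$ in (5), we obtain

$$h^2(\Pi_{\mathbf0},\Pi_{\mathbf1})\le Cm\sum_{p,i}I(b_{p,i};\Pi\mid\theta_{\cdot,v},b_{-(p,i)}).\tag{6}$$

**All nodes.** Write $b_{p,i,v}$ for the bit at node $v$, and set it to $0$ unless $v$ is a test at which $p$ is active. Let $\mathcal F_{p,i}$ consist of $Z$, $X$, all the $\theta$'s and all blocks other than $(p,i)$.

Given the variables conditioned on in (6), including the background and the test, $b_{p,i,v}$ is independent of $\mathcal F_{p,i}$. Conditioning on $\mathcal F_{p,i}$ can therefore only increase its information. Each test has probability at least $1/270$. Moreover, the bits $(b_{p,i,v})_v$ are independent given $\mathcal F_{p,i}$. Hence

$$\sum_v\mathbb E\,\Gamma_v\le Cm\sum_{p,i}\sum_vI(b_{p,i,v};\Pi\mid\mathcal F_{p,i})\le Cm\sum_{p,i}I\big((b_{p,i,v})_v;\Pi\mid\mathcal F_{p,i}\big).\tag{7}$$

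By group privacy, the transcript is $(\varepsilon',\delta')$-DP under replacement of one block, where

$$\varepsilon'=\kappa\varepsilon\ge\min\{s,\tfrac14\log(1/\delta)\}\ge1,\qquad\delta'=\kappa e^{\kappa\varepsilon}\delta\le n\sqrt\delta .$$

Lemma 3 bounds each of the last informations in (7) by $\varepsilon'+\log2+2\delta'|\mathcal V|\log2\le3\varepsilon'$. Since $m\le2n_{\rm loc}/\kappa$, equations (4) and (7) give

$$I(X;\Pi\mid Z)\le CPm^2\varepsilon'\le4CPs^2/\varepsilon'\le C_1N.\qquad∎$$

### B.3 Proof of Proposition 4

Let $\Pi_r$ be the transcript after round $r$, with all server coins included in $\Pi_0$. Given $(Z,\Pi_r)$, the upper and lower pointer bits are independent by (1).

**Exposed nodes.** For a pointer node $v$ at level $t$, let

$$\mu_{v,r}=\Pr(X_v=1\mid Z,X_{<t},\Pi_r),$$

where $X_{<t}$ lists the bits at earlier levels. This is a martingale in $r$ that starts at $1/2$. Say that $v$ is *exposed* in the first round in which $|\mu_{v,r}-1/2|>1/4$. By the maximal inequality and Pinsker's inequality,

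$$\Pr(v\text{ is ever exposed})\le8I(X_v;\Pi\mid Z,X_{<t}).$$

By independence within each level and the chain rule, the expected number of exposed nodes is at most $8C_1N$.

Let $V_t=v_t(w^*)$. Let $\mathcal E$ be the event that at least $T/4$ of the nodes $V_t$ are pointers that are never exposed. Condition on $(Z,\Pi_R)$, which fixes the protocol's guess, and reveal the bits level by level. The node $V_t$ and its exposure status are determined before its bit is revealed. At an unexposed pointer, the guessed letter is correct with conditional probability at most $3/4$. Hence

$$\Pr(\text{the guess is correct})\le\Pr(\mathcal E^c)+(3/4)^{T/4}.$$

It remains to prove that $\Pr(\mathcal E^c)\le0.05$.

Call a window of $j$ consecutive path nodes *poor* if one side owns fewer than $j/4$ pointers in it. The types of $V_1,\dots,V_T$ are independent, because $V_t$ is determined by the earlier levels. By Hoeffding's inequality, a fixed window is poor with probability at most $2e^{-j/72}$.

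**Case $R>N$.** Here $\Phi\ge N\log2$. For large $C_2$, Markov's inequality shows that at most $T/4$ nodes are exposed, with probability at least $0.99$. The whole path has at least $T/2$ pointers unless it is poor. So $\Pr(\mathcal E^c)\le0.02$.

**Case $R\le N$.** For $j\le k$, call a level $t>j$ a *$j$-jump* if $V_t$ is exposed in some round $r$ and none of $V_{t-j},\dots,V_{t-1}$ is exposed before round $r$. Let $M_j$ count the $j$-jumps. We claim that

$$\mathbb E\,M_j\le(2T+8C_1N)\,e^{-j/72}.\tag{8}$$

Poor windows contribute at most $2Te^{-j/72}$. For the others, fix a round $r$ and an upper pointer $v$ at level $t$. Condition on $Z$, $\Pi_{r-1}$, all upper pointer bits and the upper side's messages in round $r$.

By (1), this conditioning determines whether $v$ is exposed in round $r$. It also leaves the lower bits with their law given $(Z,\Pi_{r-1})$. Since $j\le k$, the event $V_t=v$ prescribes every letter in the window.

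Now reveal the lower bits level by level. Each lower pointer that is not exposed before round $r$ produces its prescribed letter with conditional probability at most $3/4$. So the path reaches $v$ through at least $j/4$ such pointers in the window with probability at most $(3/4)^{j/4}\le e^{-j/72}$. The case of a lower pointer $v$ is symmetric. Summing over $v$ and $r$, and using the bound on the expected number of exposed nodes, proves (8).

Let $F_r$ be the last level whose path node is exposed by round $r$, or $0$ if there is none. If $F_r-F_{r-1}>j$, then $F_r$ is a $j$-jump, and different rounds give different levels. So on the event $M_k=0$, for any $j_0\le k$,

$$F_R\le Rj_0+\sum_{j=j_0}^{k-1}M_j .$$

We choose the constants in the following order.

1. Take $j_0=\lceil C_4\log(1+N/R)\rceil$. Since $1+N/R\ge2$, a large absolute $C_4$ ensures that $(2+8C_1)\sum_{j\ge j_0}e^{-j/72}\le10^{-3}R/N$. By (8), the sum of the $M_j$ then has expectation at most $10^{-3}(T+R)$.
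2. Since $R\le2\Phi$, a large $C_2$ ensures that $Rj_0\le T/4$ and $2e^{-T/144}\le0.01$.
3. Since $T\le4C_2N$, a large $C_3\ge C_4$ ensures that $k\ge j_0$ and $\mathbb E\,M_k\le0.01$.

Markov's inequality now gives $F_R\le T/2$ with probability at least $0.98$. On that event, the last $T/2$ path nodes are never exposed. Unless they form a poor window, they include at least $T/4$ pointers. So $\Pr(\mathcal E^c)\le0.03$. ∎

## C Utility Analysis

### C.1 Proof of Proposition 1

Under Assumptions 1 and 2, $\ell_z(x)>0$ holds exactly when $\nabla\ell_z(x)\ne0$. By Assumption 3, every $x$ outside the common zero set $X_*$ has positive loss on at least $n/\tau$ records.

For part 1, let $g(D)=\{x:\ \#\{z:\ell_z(x)>0\}<n/(2\tau)\}$. Then $g(D')=X_*$ whenever $D'$ differs from $D$ in fewer than $n/(2\tau)$ records. Propose-test-release is $(\varepsilon,\delta)$-DP on all inputs. It returns $g(D)$ with probability at least $0.9$ if $g$ is constant within distance $C\log(1/\delta)/\varepsilon$ of $D$ (Thakurta & Smith, 2013). The server outputs a point of this set.

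For part 2, each zero set is an interval. If the largest left endpoint is finite, consider a point just below it. This shows that at least $n/\tau$ records share that endpoint, so some client has at least $n_{\rm loc}/\tau$ of them. The smallest right endpoint behaves in the same way.

Each client runs a stability-based histogram on its left endpoints and another on its right endpoints, each with half of the budget. This mechanism releases only values present in the data. It releases a given value of multiplicity at least $C\log(1/\delta)/\varepsilon$ with probability at least $0.95$ (Bun et al., 2016). With probability at least $0.9$, the released constraints therefore define exactly $X_*$. ∎

### C.2 Proof of Theorem 2

**Privacy.** Both replies have probability at least $1/3$, and one record changes these probabilities by at most $1/(3n_{\rm loc})$. So each reply is $(1/n_{\rm loc})$-DP. A client uses its data in at most $N_0$ replies.

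If $N_0\le s$, basic composition applies. Otherwise $N_0\le s^2/(8\log(1/\delta))$. Advanced composition (Dwork et al., 2010) then gives $(\varepsilon,\delta)$-DP, because

$$\frac{\sqrt{2N_0\log(1/\delta)}}{n_{\rm loc}}+\frac{2N_0}{n_{\rm loc}^2}\le\frac\varepsilon2+\frac{\varepsilon^2}4\le\varepsilon .$$

**Utility.** If $\gamma>10$, then $\ell_z(0)\le50\le\alpha$ for all $z$. Otherwise, the ball $B_*$ of radius $\gamma$ around $x_*$ lies in the support of $W_1$. By smoothness, all losses are at most $\alpha$ on $B_*$. By convexity, a voting record has loss above $\alpha$ on the whole cone that it votes against. So no record votes against a cone that meets $B_*$.

Let $y\in B_*$. Whenever $y\in A_i$, the reply $Y_i$ has conditional mean $0$ and second moment $2$. Using $\log(1-t)\ge-t-t^2$ for $|t|\le1/2$, we get $\mathbb E\log W_{J+1}(y)\ge-2\eta^2J$. Jensen's inequality on $B_*$ gives

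$$\mathbb E\log\frac{\int W_{J+1}}{\int W_1}\ge-d\log\frac{20}\gamma-2\eta^2J=-4\eta^2J.\tag{9}$$

Let $\nu_i$ be the fraction of records with $\ell_z(x_i)>\alpha$. At most $Q/N_0\le\varphi P/30$ clients are ever exhausted. The client and the cone of each query are chosen afresh, so $\mathbb E\,Y_i\ge2^{-d}(\mathbb E\,\nu_i-\varphi/30)$. Also $\int W_{i+1}=(1-\eta2^{-d}Y_i)\int W_i$. Combining this with $\log(1-t)\le-t$ and (9) yields

$$\frac1J\sum_i\mathbb E\,\nu_i\le\frac\varphi{30}+4^{d+1}\eta=\frac\varphi{10}.$$

By Markov's inequality, with probability at least $0.9$, at least $qn$ records have loss at most $\alpha$ at the output.

To bound $\alpha$, note that $PN_0\ge N/18$, so $Q+1\ge\varphi N/540$. By concavity of the logarithm,

$$J\ge\tfrac12R\log(1+Q/R)\ge\frac{\varphi\,\Phi}{1080}-\frac12 .$$

Substituting into $\alpha=200e^{-4\eta^2J/d}$ gives the stated bound.

**Full objective.** Let $\varphi=1/(2\tau)$, and let $M$ be the largest squared gradient norm at the output. A nonnegative $1$-smooth loss satisfies $\|\nabla\ell_z\|^2\le2\ell_z$. On the event above, Assumption 3 gives $M\le\tau(2\alpha+\varphi M)$, so $M\le4\tau\alpha$. By Lemma 4, $\|x^{\rm out}\|\le20$. Convexity then gives

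$$f(x^{\rm out})\le\sqrt M\,\|x^{\rm out}-x_*\|\le60\sqrt{\tau\alpha}.\qquad∎$$
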